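# Optimal Weight Choice for Model Averaging in Fixed-Dimensional Linear Regression: Short Proofs

Claude

*Autonomous unpublished manuscript*

Liang, Zou, Wan, and Zhang (2011) chose model averaging weights by minimizing an estimate of mean squared error (MSE). They supported this choice with an exact unbiasedness result and an asymptotic optimality theorem. We give short proofs of both in the normal linear model. For continuous, piecewise smooth weights satisfying an integrability condition, one integration by parts yields both of their unbiased MSE estimators. The optimality theorem follows from a deterministic bound based on the triangle inequality, with no moment inequalities for quadratic forms and no union bounds. When the number of regressors and the range of the exponent in the weights are fixed, we need only that the smallest risk over the admissible weights diverges. This is weaker than the original conditions, and an example shows that it cannot simply be dropped.

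KEY WORDS: Asymptotic optimality; Model averaging; Oracle inequality; Triangle inequality; Unbiased MSE estimate.

## 1. INTRODUCTION

An analyst who is unsure which regressors to keep can average the fits of several models instead of selecting one. The difficulty then lies in the weights. Buckland, Burnham, and Augustin (1997) obtained them from information criteria, and Hansen (2007) from a Mallows criterion. Liang, Zou, Wan, and Zhang (2011), hereafter LZWZ, placed the smoothed AIC and BIC weights in a three-parameter family and tuned the parameters by minimizing an estimate of risk. They called the result the OPT estimator.

Their theory has two parts. Their Theorems 1 and 2 give unbiased estimators of the MSE matrices of the averaged coefficients and the averaged fit. Their Theorem 3 says that the loss of the OPT estimator is asymptotically the smallest available in a specified part of the family. Its proof, much the longest, follows the tradition of Li (1987) and Wan, Zhang, and Zou (2010). It expands the differences between criterion, loss, and risk, and controls the cross terms through four uniform limits based on the moment inequality of Whittle (1960). Several of these steps occupy an online supplement.

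Later work has sharpened such results for the Mallows criterion. Zhang (2021) showed that it suffices for the smallest risk to grow faster than the squared number of models. Bellec (2018) and Peng (2025, 2026) proved oracle inequalities, the most recent by chaining. These results reach high-dimensional settings that we do not treat. They do not cover the OPT criterion, which has an extra term from differentiating the weights, and we know of no other proof of its optimality.

This article reproves all three theorems of LZWZ from first principles. The main simplification concerns optimality and rests on one observation. Every candidate fit lies in the column space of the full model, so a single random variable, the length of the noise projected onto that space, bounds the noise in all averages at once. If we compare distances rather than squared distances, the cross terms never have to be estimated. With a fixed number of regressors and a bounded exponent in the weights, the argument also removes one of the two conditions of LZWZ, weakens the other, and gives a rate. The gain for the unbiasedness theorems is more modest. LZWZ combine the lemma of Stein (1981) with a separate chi-squared calculation. We merge these into one integration by parts and read both theorems from the same matrix identity.

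The individual tools are classical. The reparametrization is that of Magnus and Durbin (1999) and Danilov and Magnus (2004). The triangle inequality is used as it is for minimum distance estimators (e.g., Devroye and Lugosi 2001). Integration by parts against a tail integral of the density is a standard device for spherically symmetric laws (Berger 1975; Brandwein and Strawderman 2012, Lemmas 3.4 and 4.1). MSE estimators of a similar integral form appear in Wan, Chaturvedi, and Zou (2003).

Section 2 sets up the model. Section 3 states the results and discusses their conditions, and Section 4 concludes. The proofs are in the Appendix.

## 2. THE MODEL AND THE AVERAGE ESTIMATORS

We observe
$$
y=\mu+\epsilon,\qquad \mu=X\beta+Z\gamma,\qquad \epsilon\sim N(0,\sigma^2I_n). \tag{1}
$$
The $k$ columns of $X$ enter every candidate model, and the $m$ columns of $Z$ are optional. The matrix $(X:Z)$ is nonrandom with full column rank, and $\nu=n-k-m\ge1$. If $k=0$, terms involving $X$ are omitted. We write $A^{\otimes2}=AA'$.

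Put $M=I_n-X(X'X)^{-1}X'$ and
$$
\theta=(Z'MZ)^{1/2}\gamma,\qquad Q=(X'X)^{-1}X'Z(Z'MZ)^{-1/2},\qquad B=Z(Z'MZ)^{-1/2}-XQ .
$$
Then $B'B=I_m$, $B'X=0$, and $\mu=X(\beta+Q\theta)+B\theta$. Let $T$ be the orthogonal projection onto the column space of $(X:Z)$, and set
$$
\hat\beta_r=(X'X)^{-1}X'y,\qquad \hat\theta=B'y,\qquad \hat\sigma^2=\|y-Ty\|^2/\nu .
$$
These three statistics are independent, with $\hat\theta\sim N(\theta,\sigma^2I_m)$ and $\nu\hat\sigma^2/\sigma^2\sim\chi^2_\nu$. The full model has fit $Ty=X\hat\beta_r+B\hat\theta$.

Candidate model $i$, for $i=1,\dots,N$, sets some entries of $\gamma$ to zero and retains $q_i$ regressors. It confines $\theta$ to a subspace of $\mathbb R^m$. Let $W_i$ be the orthogonal projection onto that subspace, and let $P_i=I_m-W_i$. For all values of the parameters,
$$
\|y-X\beta-Z\gamma\|^2=\nu\hat\sigma^2+\|X(\hat\beta_r-\beta-Q\theta)\|^2+\|\hat\theta-\theta\|^2 .
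$$
Least squares in model $i$ therefore estimates $\theta$ by $W_i\hat\theta$ and $\beta$ by $\hat\beta_r-QW_i\hat\theta$. Its residual sum of squares is
$$
n\hat\sigma_i^2=\nu\hat\sigma^2+\|P_i\hat\theta\|^2. \tag{2}
$$

A weight vector $w$ has nonnegative entries that sum to one. With $W=\sum_iw_iW_i$, the average estimators are
$$
\hat\beta_f=\hat\beta_r-QW\hat\theta,\qquad \hat\mu_f=X\hat\beta_r+BW\hat\theta=\sum_iw_iT_iy, \tag{3}
$$
where $T_i$ is the orthogonal projection onto the regressors of model $i$. Note that $T_i=T_iT$.

## 3. MSE ESTIMATION AND THE CHOICE OF WEIGHTS

### 3.1 Unbiased Estimators of the Two MSE Matrices

Let the weights be functions $w_i=\lambda_i(\hat\theta,\hat\sigma^2)$. Put $g(x,t)=\sum_i\lambda_i(x,t)W_ix$, so that $g(\hat\theta,\hat\sigma^2)=W\hat\theta$, and define
$$
\Xi_1(x,t)=\frac{\partial g'}{\partial x}=\sum_i\Big(\lambda_iW_i+\frac{\partial\lambda_i}{\partial x}\,x'W_i\Big),\qquad
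\Xi(x,s)=\frac\nu2\,s^{1-\nu/2}\int_0^s t^{\nu/2-1}\,\Xi_1(x,t)\,dt .
$$
With $\Xi$ evaluated at $(\hat\theta,\hat\sigma^2)$, let
$$
V=\{(I_m-W)\hat\theta\}^{\otimes2}-\hat\sigma^2I_m+\Xi+\Xi' .
$$

**Theorem 1.** *Assume (1). Suppose that each $\lambda_i$ is continuous, with piecewise continuous partial derivatives in $\hat\theta$, and that $(\partial\lambda_i/\partial\hat\theta)\hat\theta'$ is integrable. Then $V$ is integrable, and*
$$
E(\hat\beta_f-\beta)^{\otimes2}=E\{\hat\sigma^2(X'X)^{-1}+QVQ'\}, \tag{4}
$$
$$
E(\hat\mu_f-\mu)^{\otimes2}=E\{\hat\sigma^2X(X'X)^{-1}X'+BVB'\}. \tag{5}
$$

*Proof.* See the Appendix.

Equation (4) is Theorem 1 of LZWZ, whose matrix $\Psi$ is $Q\Xi Q'$. They also assume that $\Psi$ is integrable, which turns out to be automatic. Equation (5) is their Theorem 2. Their $\varphi(\hat\theta,\hat\sigma^2,D_1,D_2)$ is $D_1VD_2$, and inserting the definition of $B$ into $BVB'$ produces their four $\varphi$ terms.

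### 3.2 The Criterion and a Finite Sample Bound

The weights considered by LZWZ are
$$
\lambda_i(\eta)=\frac{a^{q_i}(n-q_i)^b(\hat\sigma_i^2)^c}{\sum_ja^{q_j}(n-q_j)^b(\hat\sigma_j^2)^c},\qquad
\eta=(a,b,c)\in\mathcal D=(0,\infty)\times[0,\infty)\times[-\bar c,0].
$$
Their criterion $\hat R(\eta)$ is the trace of the estimator in (5), with $\Xi$ replaced by $\hat\sigma^2\Xi_1(\hat\theta,\hat\sigma^2)$. To evaluate it, put
$$
v_i=\frac{P_i\hat\theta}{\nu\hat\sigma^2+\|P_i\hat\theta\|^2},\qquad v=\sum_i\lambda_iv_i .
$$
By (2), $\partial\log\hat\sigma_i^2/\partial\hat\theta=2v_i$, and so $\partial\lambda_i/\partial\hat\theta=2c\lambda_i(v_i-v)$. Since $W_iv_i=0$, we get $\operatorname{tr}\Xi_1=\operatorname{tr}W-2c\,v'W\hat\theta$. Thus
$$
\hat R(\eta)=\|(I_m-W)\hat\theta\|^2+\hat\sigma^2\big(k-m+2\operatorname{tr}W-4c\,v'W\hat\theta\big), \tag{6}
$$
which is their criterion (20) in our notation.

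Write $L_n(w)=\|\hat\mu_f-\mu\|^2$ for the loss at weights $w$. The next result is deterministic.

**Theorem 2.** *Let $y=X\beta+Z\gamma+\epsilon$, where $\epsilon$ is any vector for which $\hat\sigma^2>0$. If $\hat\eta,\eta\in\mathcal D$ satisfy $\hat R(\hat\eta)\le\hat R(\eta)$, then*
$$
L_n^{1/2}(\lambda(\hat\eta))\le L_n^{1/2}(\lambda(\eta))+\Delta_n,\qquad
\Delta_n=2\|T\epsilon\|+\hat\sigma\Big(\frac{2\bar c}{\sqrt\nu}+\sqrt{2m+4\bar c}\Big). \tag{7}
$$

*Proof.* See the Appendix.

The remainder $\Delta_n$ does not involve $\mu$, $\eta$, or the number of candidate models.

### 3.3 Asymptotic Optimality

For nonrandom $w$, let $R_n(w)=EL_n(w)$. Let $\mathcal W$ be a nonempty, nonrandom set of weight vectors, which may depend on $n$, and put
$$
\mathcal D_0=\{\eta\in\mathcal D:\lambda(\eta)\in\mathcal W\},\qquad \xi_n=\inf_{w\in\mathcal W}R_n(w).
$$
We hold $k$, $m$, and $\bar c$ fixed as $n\to\infty$. This is the regime of the proof in LZWZ, which treats $\bar c$ and the model sizes as bounded.

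**Theorem 3.** *Assume (1), with $k$, $m$, and $\bar c$ fixed, and suppose that $\hat\eta$ minimizes $\hat R$ over $\mathcal D_0$. If $\xi_n\to\infty$, then*
$$
\frac{L_n(\lambda(\hat\eta))}{\inf_{\eta\in\mathcal D_0}L_n(\lambda(\eta))}=1+O_p(\xi_n^{-1/2}). \tag{8}
$$
*In particular, the ratio tends to one in probability.*

*Proof.* See the Appendix.

This contains Theorem 3 of LZWZ. Their $\mathcal W$ consists of the weight vectors that give total weight at most $1-\rho$ to the unbiased models, for some $\rho>0$. They assume that the minimizer over $\mathcal D$ lies in $\mathcal D_0$, in which case it also minimizes over $\mathcal D_0$. Their conditions (21) and (22) are
$$
\mu'\mu=O(n)\qquad\text{and}\qquad \zeta_n/\xi_n^2\to0,
$$
where $\zeta_n$ is the largest risk of a single candidate model. We do not need the first. The second implies ours: convexity of $R_n$ gives $\xi_n\le\zeta_n$, and hence $1/\xi_n\le\zeta_n/\xi_n^2$.

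Our condition is strictly weaker. Take $m=2$, $Z'MZ=nI_2$, all four submodels, $\theta_1^2=n$, and $\theta_2^2=n^{1/3}$. Every vector in their $\mathcal W$ omits one of the two optional regressors with total weight at least $\rho/2$. Comparing also with the model that omits only the second regressor, we find
$$
\rho^2n^{1/3}/4\le\xi_n\le n^{1/3}+(k+1)\sigma^2,\qquad \zeta_n\ge n .
$$
Thus $\xi_n\to\infty$, while $\zeta_n/\xi_n^2\to\infty$.

The condition $\xi_n\to\infty$ cannot simply be deleted. LZWZ suggested that optimality might persist with $\rho=0$, that is, with $\mathcal D_0=\mathcal D$. The following example shows that it need not. The mechanism is the one found by Xu and Zhang (2024, Example 3.1) for criteria of Mallows type.

Let $k=m=1$, let $\theta\to+\infty$, and let the candidates be the narrow and full models. If $\omega$ is the weight on the narrow model, (6) becomes
$$
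\hat R=\omega^2\hat\theta^2+2\hat\sigma^2(1-\omega)+\frac{4|c|\,\hat\sigma^2\omega(1-\omega)\hat\theta^2}{\nu\hat\sigma^2+\hat\theta^2}.
$$
The last term is nonnegative and vanishes at $c=0$, where every $\omega\in(0,1)$ is available. With probability tending to one, $\hat\theta^2>\hat\sigma^2$, and the minimizer then has $\omega=\hat\sigma^2/\hat\theta^2$.

The variables $z_1=X'\epsilon/\|X\|$ and $z_2=\hat\theta-\theta$ are independent $N(0,\sigma^2)$, and the loss is $z_1^2+(z_2-\omega\hat\theta)^2$. The selected weight therefore has loss $z_1^2+z_2^2+o_p(1)$. When $z_2>0$, the weight $\omega=z_2/\hat\theta$ has loss $z_1^2$. Hence the probability that the ratio in (8) exceeds 2 has lower limit at least $\Pr(z_2>|z_1|)=1/4$.

## 4. CONCLUDING REMARKS

The OPT criterion is essentially the squared distance from the averaged fit to the full fit, and the full fit is within $\|T\epsilon\|$ of the truth. With a fixed number of regressors and bounded $c$, these two facts give optimality once the attainable risk diverges.

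The proof of Theorem 3 uses only $E\epsilon=0$, $E\epsilon\epsilon'=\sigma^2I_n$, and $\hat\sigma^2>0$ almost surely. It also allows $k$, $m$, $N$, and $\bar c$ to grow: the ratio in (8) still tends to one in probability if $(k+m+\bar c+\bar c^2/\nu)/\xi_n\to0$. The argument gives no such conclusion when $k+m$ is comparable to $\xi_n$. The choice $\bar c=n/2$, used in the simulations of LZWZ, is covered neither by their proof nor by our Theorem 3.

## APPENDIX: PROOFS

### Proof of Theorem 1

The density of $(\hat\theta,\hat\sigma^2)$ is $t^{\nu/2-1}p(x,t)$, where $p(x,t)$ is proportional to $\exp\{-(\|x-\theta\|^2+\nu t)/(2\sigma^2)\}$. Since $\frac\nu2\int_t^\infty p(x,s)\,ds=\sigma^2p(x,t)$, we have
$$
(x-\theta)\,p(x,t)=-\frac{\partial}{\partial x}\Big\{\frac\nu2\int_t^\infty p(x,s)\,ds\Big\}.
$$
Write $u=\hat\theta-\theta$ and $g=g(\hat\theta,\hat\sigma^2)$. Integrating by parts in $x$ gives
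$$
E(ug')=\iiint_{0<t<s}\frac\nu2\,t^{\nu/2-1}\,\Xi_1(x,t)\,p(x,s)\,dt\,ds\,dx=E\,\Xi. \tag{A.1}
$$
There are no boundary terms because $\|g(x,t)\|\le\|x\|$. The triple integral converges absolutely: taking absolute values entrywise and integrating first over $s$ gives $\sigma^2E|\Xi_1|<\infty$. Fubini's theorem therefore justifies the last equality and shows that $\Xi$ is integrable.

Now take expectations in the identity
$$
(g-\theta)^{\otimes2}=(\hat\theta-g)^{\otimes2}-uu'+u(g-\theta)'+(g-\theta)u' .
$$
Using (A.1), $Eu=0$, and $E(uu')=E(\hat\sigma^2)I_m$, we obtain $E(g-\theta)^{\otimes2}=EV$. Finally, by (3),
$$
\hat\beta_f-\beta=(X'X)^{-1}X'\epsilon-Q(g-\theta),\qquad
\hat\mu_f-\mu=X(X'X)^{-1}X'\epsilon+B(g-\theta).
$$
The vector $X'\epsilon$ has mean zero and covariance $\sigma^2X'X$, and it is independent of $g$. This gives (4) and (5). ∎

### Proof of Theorem 2

For $\eta\in\mathcal D$, put $h=(I_m-W)\hat\theta$ and $d=\|h\|$. By (3), $Ty-\hat\mu_f=Bh$, so $d=\|Ty-\hat\mu_f\|$. Since $Ty-\mu=T\epsilon$, the triangle inequality gives
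$$
\big|L_n^{1/2}(\lambda(\eta))-d\big|\le\|T\epsilon\|. \tag{A.2}
$$

From the definition of $v_i$ and the inequality $\nu\hat\sigma^2+\|P_i\hat\theta\|^2\ge2\hat\sigma\sqrt\nu\,\|P_i\hat\theta\|$,
$$
0\le v_i'\hat\theta\le1,\qquad \|v_i\|\le\frac1{2\hat\sigma\sqrt\nu}.
$$
The same bounds hold for the convex combination $v$. Substitute $W\hat\theta=\hat\theta-h$ in (6), and use $0\le\operatorname{tr}W\le m$ and $0\le-c\le\bar c$. With $\alpha=\bar c\hat\sigma/\sqrt\nu$, this gives
$$
d^2-2\alpha d\ \le\ \hat R(\eta)-(k-m)\hat\sigma^2\ \le\ d^2+2\alpha d+(2m+4\bar c)\hat\sigma^2. \tag{A.3}
$$

Let $\hat d$ be the value of $d$ at $\hat\eta$. By (A.3), $\hat R(\hat\eta)\le\hat R(\eta)$ implies $(\hat d-\alpha)^2\le(d+\alpha)^2+(2m+4\bar c)\hat\sigma^2$. Hence
$$
\hat d\le d+2\alpha+\hat\sigma\sqrt{2m+4\bar c}.
$$
Applying (A.2) at $\hat\eta$ and at $\eta$ yields (7). ∎

### Proof of Theorem 3

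For any weight vector $w$, write $\hat\mu_f-\mu=\delta(w)+\sum_iw_iT_i\epsilon$, where $\delta(w)=\sum_iw_iT_i\mu-\mu$. Since $T_i=T_iT$, the noise term has norm at most $\|T\epsilon\|$. Also $E\|T\epsilon\|^2=(k+m)\sigma^2$. Therefore
$$
L_n^{1/2}(w)\ge\|\delta(w)\|-\|T\epsilon\|,\qquad R_n^{1/2}(w)\le\|\delta(w)\|+\sigma\sqrt{k+m}.
$$
These bounds hold for all $w$ simultaneously, so
$$
\ell_n:=\inf_{\eta\in\mathcal D_0}L_n^{1/2}(\lambda(\eta))\ \ge\ \xi_n^{1/2}-\sigma\sqrt{k+m}-\|T\epsilon\| .
$$
By Markov's inequality, $\|T\epsilon\|$ and $\hat\sigma$ are $O_p(1)$. Thus $\Delta_n=O_p(1)$, and $\ell_n\ge\xi_n^{1/2}/2$ with probability tending to one. On that event, taking the infimum of (7) over $\eta\in\mathcal D_0$ gives
$$
1\le\frac{L_n^{1/2}(\lambda(\hat\eta))}{\ell_n}\le1+\frac{2\Delta_n}{\xi_n^{1/2}} .
$$
Squaring proves (8). ∎
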